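# A sharp moment threshold for the likelihood ratio statistic in load-balanced Gaussian mixtures of experts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the likelihood ratio test statistic (LRTS) for $p$ Gaussian linear experts with softmax gates, when the data come from $p_0\le p$ experts and the covariate $X$ has a density. The parameter set is not compact: we only impose a floor on the variances and a small floor on the mean weight of each expert. We prove that the LRTS is tight if $X$ has $2(\lfloor p/p_0\rfloor+\lceil p/p_0\rceil-1)$ finite moments. If $p>p_0$ is a multiple of $p_0$ and this moment is infinite, the LRTS tends to infinity. In particular, the test of one expert against $p\ge2$ has a tight statistic if and only if $E|X|^{4p-2}<\infty$. For the other values $p>2p_0$, the condition is necessary for some true models. Under the moment condition we also obtain the Hellinger rate $n^{-1/2}$, the strong consistency of BIC among at most $p$ experts, and a limit law for all but countably many values of the weight floor.

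**Keywords** Mixture of experts, likelihood ratio test, loss of identifiability, load balancing, heavy tails

## 1 Introduction

A mixture of experts (ME, Jacobs et al. [12]) combines several regressions with weights that depend on the input. Its hierarchical version (HME, Jordan and Jacobs [14]) computes the weights along a tree. With $q$ Gaussian linear experts and softmax gates, the conditional density of an ME is

$$g(y|x)=\sum_{j=1}^q\pi_j(x)\,\varphi_{\sigma_j}(y-\mu_j(x)),\qquad \pi_j(x)=\frac{e^{\nu_j(x)}}{\sum_{l=1}^q e^{\nu_l(x)}}. \tag{1}$$

Here $\varphi_\sigma$ is the $N(0,\sigma^2)$ density, and the means $\mu_j$ and logits $\nu_j$ are affine functions on $\mathbb R^d$.

When the number of experts is known, regular likelihood theory applies (Jiang and Tanner [13]). When it is overestimated, identifiability is lost. The LRTS, which measures the overfitting, is then governed by a class of normalized scores (Dacunha-Castelle and Gassiat [2], Gassiat [7], Liu and Shao [17]).

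Olteanu and Rynkiewicz [20] showed, on an example with a Gaussian covariate, that the LRTS of an ME can diverge if an expert may receive an arbitrarily small weight. One remedy they proposed is to bound the mean weights $E\pi_j(X)$ from below, a form of what is now called load balancing. Their general tightness theorem has two restrictive assumptions. It needs square-integrable density ratios, which for one true linear expert forces $X$ to be sub-Gaussian. It also needs a linear independence condition, which fails when the variances are free (see Ho and Nguyen [11]). Moreover, its entropy bound counts coefficients that depend on $x$ as if they were constants, so we do not rely on it.

Among later works, Gassiat and van Handel [8, 9] control the normalized scores of location mixtures without covariates. Nguyen, Nguyen and Ho [19] obtain the Hellinger rate $\sqrt{\log n/n}$ for model (1), with bounded covariates and compact parameters. Mendes [18] proves consistent order selection by least squares for a specially structured gate with compact parameters.

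This paper determines when load balancing controls the overfitting of model (1). For a covariate with a density, no compactness is needed, but the covariate must have a number of moments that grows with the overparameterization:

| Fitted order | $p_0<p<2p_0$ | $p=2p_0$ | $2p_0<p<3p_0$ | $p=3p_0$ | $\cdots$ |
|---|---|---|---|---|---|
| Sufficient number of moments | 4 | 6 | 8 | 10 | $\cdots$ |

From $p=2p_0$ on, none of these numbers can be lowered. At multiples of $p_0$ the condition is necessary for every true model. The cause is that redundant experts can cancel each other to high order in the bulk of the data and act only in its tails.

Section 2 defines the model and shows this cancellation for two experts. Section 3 states the general results, which are proved in the appendix.

## 2 The model and a two-expert example

Let $(X_k,Y_k)_{k\ge1}$ be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$. We write $P$ for the law of $(X,Y)$, $Q$ for the law of $X$, and $\|\cdot\|$ for the norm of $L^2(P)$. The true conditional density $g^0$ has the form (1), with $p_0$ experts and parameters $(\nu_i^0,\mu_i^0,\sigma_i^0)$. Its weights are denoted by $\pi_i^0$.

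Throughout, we fix $p\ge p_0$ and two floors

$$0<\sigma_*\le\min_i\sigma_i^0,\qquad 0<\delta<\delta_0:=\frac1p\min_iE\pi_i^0(X).$$

The model is

$$\mathcal G_p(\delta)=\{g\text{ of the form (1)}:\ q\le p,\ \ \sigma_j\ge\sigma_*\text{ and }E\pi_j(X)\ge\delta\text{ for all }j\}.$$

The gates may be arbitrarily steep, and the means and variances arbitrarily large. With $l_n(g)=\sum_{k\le n}\log g(Y_k|X_k)$, the LRTS is

$$2\lambda_n=2\Big(\sup_{g\in\mathcal G_p(\delta)}l_n(g)-l_n(g^0)\Big).$$

The letters $c,C$ denote positive constants that may change from line to line.

### 2.1 Approximating the LRTS

For heavy-tailed covariates, $g/g^0$ need not be square-integrable, however close $g$ is to $g^0$. We therefore use Hellinger scores:

$$t_g=\sqrt{g/g^0}-1,\qquad h(g)=\|t_g\|,\qquad s_g=t_g/h(g).$$

Thus $h(g)$ is the Hellinger distance to the truth, and $Es_g=-h(g)/2$. Let $\mathcal D(\delta)$ be the set of $L^2(P)$-limits of sequences $s_{g_n}$ with $g_n\in\mathcal G_p(\delta)$ and $0<h(g_n)\to0$. Let $W$ be the centered Gaussian process on $\mathcal D(\delta)$ with covariance $EW_sW_{s'}=E(ss')$.

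The usual entropy assumption can be replaced by an envelope condition.

**(E)** For every $\delta\in(0,\delta_0)$ there are $\eta>0$ and a finite function $S\in L^2(P)$ such that $|t_g|\le h(g)S$ everywhere, for all $g\in\mathcal G_p(\delta)$ with $h(g)\le\eta$.

**Theorem 1.** *Under (E):*

1. *$\lambda_n=O_P(1)$, and $\lambda_n=O(\log\log n)$ almost surely.*
2. *Every estimator $\hat g_n\in\mathcal G_p(\delta)$ with $l_n(\hat g_n)\ge l_n(g^0)-1$ satisfies $h(\hat g_n)=O_P(n^{-1/2})$.*
3. *For all $\delta\in(0,\delta_0)$ outside a countable set, $2\lambda_n$ converges in law to the finite variable*
$$V(\delta)=\sup_{s\in\mathcal D(\delta)}\max(W_s,0)^2 .$$

### 2.2 One expert against two

Take $d=1$, $g^0(y|x)=\varphi_1(y)$ and $p=2$.

#### 2.2.1 Divergence

We say that a path $(g_\varepsilon)_{0\le\varepsilon<\varepsilon_0}$ has score $\psi$ if $2t_{g_\varepsilon}/\varepsilon\to\psi$ in $L^2(P)$ as $\varepsilon\downarrow0$. The following criterion, valid for any model, goes back to Hartigan [10] and Fukumizu [6].

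**Lemma 2.** *Suppose that, for all large $R$, the model contains a path with score $\psi_R\neq0$, and that $\psi_R/\|\psi_R\|\to0$ almost surely as $R\to\infty$. Then $\lambda_n\to\infty$ in probability.*

*Proof.* The unit vectors $\bar\psi_R=\psi_R/\|\psi_R\|$ tend to zero weakly. For every $M$, we can thus select $M$ of them whose Gram matrix is arbitrarily close to the identity. At $\varepsilon=1/(\sqrt n\|\psi_R\|)$, the log-likelihood ratio is $n^{-1/2}\sum_k\bar\psi_R(X_k,Y_k)-\frac12+o_P(1)$, by [21, Lemma 25.14]. Hence $\limsup_nP(\lambda_n\le a)\le P(N(0,1)\le a+\frac12)^M$ for all $a$ and $M$. ∎

We shall use the following paths, for a general $g^0$. Let $q_j(x)\ge0$ sum to one, and let the $a_j(X)$ be square-integrable. Then

$$g_\varepsilon(y|x)=\sum_jq_j(x)\,g^0(y-\varepsilon a_j(x)\,|\,x)\quad\text{has score}\quad\psi=-F(x)\,\partial_y\log g^0,\qquad F=\sum_jq_ja_j. \tag{2}$$

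Indeed, for fixed $x$ the Fisher information is continuous in $\varepsilon$ and at most $\max_ja_j(x)^2/\sigma_*^2$. So [21, Lemma 7.6] applies for each $x$, and dominated convergence gives (2). Moreover,

$$\|\psi\|\ge c\|F\|, \tag{3}$$

because $\int(\partial_yg^0)^2/g^0\,dy\ge(\int|\partial_yg^0|\,dy)^2\ge(2\sup_yg^0)^2\ge c$. The last step uses that, at each $x$, some true weight is at least $1/p_0$.

In the example, put $u=x/R$. Give the two experts the logits $u$ and $0$, and the means $\varepsilon(u-2)$ and $\varepsilon(u+2)$. Both mean weights tend to $1/2$ as $R\to\infty$. If $EX^2<\infty$, the score is

$$\psi_R=y\,\big(u-2\tanh(u/2)\big),\qquad\text{so that}\qquad R^3\psi_R\to x^3y/12 .$$

If also $EX^6=\infty$, Fatou's lemma gives $R^3\|\psi_R\|\to\infty$, and the LRTS diverges by Lemma 2. This happens with almost equal mean weights and bounded parameters.

#### 2.2.2 Convergence

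The cubic cancellation above is the worst possible, even with steep gates and free variances. If $X$ has a density, Proposition 4 below gives

$$\big(\sqrt{g(y|x)}-\sqrt{g^0(y|x)}\big)^2\le C\,h(g)^2\,\frac{(1+|x|)^6}{1+y^2}$$

for all $g\in\mathcal G_2(\delta)$ with $h(g)$ small. So (E) holds if $EX^6<\infty$, and Theorem 1 applies.

## 3 The general case

**Assumptions**

- **H-1** The law of $X$ has a Lebesgue density on $\mathbb R^d$.
- **H-2** The true experts $(\mu_i^0,\sigma_i^0)$, $1\le i\le p_0$, are pairwise distinct.

Set

$$m=\lfloor p/p_0\rfloor,\qquad r=\lfloor p/p_0\rfloor+\lceil p/p_0\rceil-1 .$$

Thus $2r=4m-2$ if $p_0$ divides $p$, and $2r=4m$ otherwise.

**Theorem 3.** *Assume H-1 and H-2.*

*(a) If $E|X|^{2r}<\infty$, then (E) and all the conclusions of Theorem 1 hold.*

*(b) If $p\ge2p_0$ and $E|X|^{4m-2}=\infty$, then $\lambda_n\to\infty$ in probability.*

*(c) Suppose that $p>2p_0$ is not a multiple of $p_0$, that the true weights are constant, and that the true variances are not all equal. If $E|X|^{4m}=\infty$, then $\lambda_n\to\infty$ in probability.*

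*In particular, if $p=mp_0$ with $m\ge2$, the LRTS is tight if and only if $E|X|^{4m-2}<\infty$.*

The threshold does not depend on $d$. The divergence in (b) and (c) already occurs in every neighborhood of one parameter representing $g^0$, with the variances held at their true values.

Part (a) follows by integrating the next inequality, which needs no moment assumption.

**Proposition 4.** *Under H-1 and H-2, there are $\eta,C>0$ such that every $g\in\mathcal G_p(\delta)$ with $h(g)\le\eta$ satisfies, for all $x$ and $y$,*

$$\big(\sqrt{g(y|x)}-\sqrt{g^0(y|x)}\big)^2\le C\,h(g)^2\,(1+|x|)^{2r}\sum_{i=1}^{p_0}\frac1{1+(y-\mu_i^0(x))^2}. \tag{4}$$

**Corollary 5.** *Assume H-1, H-2 and $E|X|^{2r}<\infty$. Let $\hat p_n$ maximize $\sup_{\mathcal G_q(\delta)}l_n-qa_n$ over $1\le q\le p$, where $a_n\to\infty$ and $a_n=o(n)$. Then $\hat p_n\to p_0$ in probability. The convergence is almost sure if $a_n/\log\log n\to\infty$, as it is for BIC.*

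Since $r\le2p-1$, a moment of order $4p-2$ suffices whatever $p_0$ is.

In practice one constrains the empirical weights $n^{-1}\sum_k\pi_j(X_k)$. Softmax weights form a Glivenko–Cantelli class (Section A.1). For every small $\gamma>0$, the empirical model therefore lies between $\mathcal G_p(\delta+\gamma)$ and $\mathcal G_p(\delta-\gamma)$ for large $n$, almost surely. The tightness, divergence, rate and consistency statements carry over to it.

The next result shows that the divergence can reach the order of the BIC penalty.

**Theorem 6.** *Let $p_0=1$ and $d\ge2$. Let $X$ have the spherical Student law with $\kappa$ degrees of freedom, where $2<\kappa<4p-11$. For all sufficiently small $\delta$, there is $c>0$ such that $P(\lambda_n\ge c\log n)\to1$. A fixed compact set of parameters suffices.*

In this setting the statistic for one expert is tight, by Theorem 3(a). Every penalty $a_n=o(\log n)$ therefore overestimates the order with probability tending to one.

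Finally, Theorem 3(a) does not extend to trees, even for bounded covariates.

**Proposition 7.** *Assume H-1 and $p_0=1$. Consider the binary HME of depth two, with logistic gates and Gaussian linear experts, in which each of the four leaves has mean weight at least $\delta$. If $\delta<1/4$, its LRTS tends to infinity in probability.*

## 4 Conclusion

**Summary.** For Gaussian linear experts with softmax gates and a covariate with a density, floors on the variances and on the mean weights keep the overfitting bounded, provided the covariate has enough moments. This covers Gaussian covariates for every $p$. If some moment of $X$ is infinite, sufficiently many experts and a small enough weight floor make the LRTS diverge. At multiples of the true order, the critical number of moments is exactly $4p/p_0-2$.

**What remains open.** For $p_0<p<2p_0$ we only prove that four moments suffice. For a non-multiple $p>2p_0$ and a true model outside Theorem 3(c), we prove that $4m$ moments suffice and that $4m-2$ are necessary. For the countably many exceptional floors we obtain tightness but no limit law. Poisson and binomial experts are not covered.

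## Appendix: Proofs

### A.1 Proof of Theorem 1

**Entropy.** Call a set *definable* if it is described by a first-order formula using real constants, $+$, $\times$, $<$ and $\exp$. We use three known facts.

- A definable subset of $\mathbb R$ is a finite union of points and intervals (Wilkie [22]).
- Consequently, a definable family of sets is a VC class (Laskowski [15]).
- A VC-subgraph class is Glivenko–Cantelli if it has an integrable envelope, and Donsker if it has a square-integrable one [21, Section 19.2]. In the latter case the supremum of the empirical process $\mathbb G_n$ is $O(\sqrt{\log\log n})$ almost surely (Dudley and Philipp [4]).

As the parameters and $a,a'\in\mathbb R$ vary, the functions

$$\pi_j,\qquad\log\frac{g+g^0}{2g^0},\qquad(t_g)_-,\qquad at_g,\qquad(at_g-a't_{g'})^2$$

form definable families, hence VC-subgraph classes. They depend continuously on their parameters, so there is no measurability problem. Under (E), the class $\mathcal S=\{s_g:g\in\mathcal G_p(\delta),\ 0<h(g)\le\eta\}$ is thus Donsker. The squares of its elements and of their differences form Glivenko–Cantelli classes.

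**Localization.** Put $\bar g=(g+g^0)/2$. The functions $\log(\bar g/g^0)$ have the envelope $\log2+\log(1+C/g^0)$. It is integrable: conditioning on the true label $i$ and using $g^0\ge\pi_i^0\varphi_{\sigma_i^0}(y-\mu_i^0)$ gives $E\log_+(1/g^0)\le\log p_0+C$.

We have $\log(g/g^0)\le2\log(\bar g/g^0)$ and $E\log(\bar g/g^0)\le-h(\bar g)^2\le-h(g)^2/16$. So for every $\eta>0$, almost surely for large $n$,

$$\sup_{h(g)\ge\eta}\big(l_n(g)-l_n(g^0)\big)\le-n\eta^2/16. \tag{5}$$

For $0<h(g)\le\eta$, put $\tau=\sqrt n\,h(g)$. The inequality $\log(1+t)\le t$ gives

$$l_n(g)-l_n(g^0)=2\sum_k\log\big(1+h(g)s_g(X_k,Y_k)\big)\le2\tau\,\mathbb G_ns_g-\tau^2 .$$

Hence eventually $\lambda_n\le\sup_{\mathcal S}|\mathbb G_ns|^2$ and $\sqrt n\,h(\hat g_n)\le1+2\sup_{\mathcal S}|\mathbb G_ns|$. This proves parts 1 and 2.

**Upper bound for the limit.** Since $S\in L^2(P)$, we have $\max_{k\le n}S(X_k,Y_k)=o_P(\sqrt n)$. A second-order expansion gives, uniformly for bounded $\tau$,

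$$l_n(g)-l_n(g^0)=2\tau\,\mathbb G_ns_g-2\tau^2+o_P(1). \tag{6}$$

So $2\lambda_n\le\sup_{0<h(g)\le\varepsilon}(\mathbb G_ns_g)_+^2+o_P(1)$ for every small $\varepsilon>0$. The class $\mathcal S$ is totally bounded in $L^2(P)$, and its limiting Gaussian process is uniformly continuous. Letting $n\to\infty$ and then $\varepsilon\to0$ shows that every limit law of $2\lambda_n$ is stochastically at most $V(\delta)<\infty$.

**Limit scores are attained at all scales.** The lower bound needs an accessibility property like the one in [8]. We derive it from definability, in the spirit of Drton's treatment of semialgebraic models [3].

*Claim.* If $\delta<\delta'<\delta_0$, $s\in\mathcal D(\delta')$ and $\tau>0$, there are $g_n\in\mathcal G_p(\delta)$ with $\sqrt n\,h(g_n)\to\tau$ and $s_{g_n}\to s$.

Fix $0<\gamma<\min\{\eta^2/4,(\delta'-\delta)/2,1/4\}$. By the Glivenko–Cantelli properties, there is a finitely supported probability $P_*$, with $L^2$ seminorm $\|\cdot\|_*$, such that:

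- the $P_*$-means of all the functions $\pi_j$ and $(t_g)_-$ are within $\gamma$ of their $P$-means;
- $\big|\|f\|_*-\|f\|\big|\le\gamma$ for all $f\in\mathcal S\cup(\mathcal S-\mathcal S)$.

Choose $s'\in\mathcal S$ with $\|s'-s\|<\gamma$. Consider the parameters with at most $p$ experts that satisfy

$$\sigma_j\ge\sigma_*,\qquad P_*\pi_j\ge\delta'-\gamma,\qquad0<\|t_g\|_*\le\eta^2/4,\qquad\Big\|\frac{t_g}{\|t_g\|_*}-s'\Big\|_*\le3\gamma .$$

The corresponding values of $\|t_g\|_*$ form a definable subset of $(0,\infty)$. A sequence defining $s$ eventually satisfies these conditions, so this subset accumulates at $0$. It therefore contains an interval $(0,\varepsilon_0)$.

Any such $g$ belongs to $\mathcal G_p(\delta)$, and $h(g)^2=-2Et_g\le2E(t_g)_-\le\eta^2$. Also $h(g)>0$ by (E), so $s_g\in\mathcal S$. It follows that $\big|\|t_g\|_*/h(g)-1\big|\le\gamma$ and $\|s_g-s\|\le6\gamma$. Taking $\|t_g\|_*=\tau/\sqrt n$ and letting $\gamma$ decrease slowly with $n$ proves the claim.

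**Lower bound for the limit.** Apply the claim and (6) to finitely many pairs $(s,\tau)$, and let these pairs exhaust a dense set. Every limit law of $2\lambda_n$ is then stochastically at least $V(\delta')$, for all $\delta'\in(\delta,\delta_0)$.

The variables $V(\delta)$ can be built from one Gaussian process, and they are then nonincreasing in $\delta$. The monotone function $\delta\mapsto E\arctan V(\delta)$ is continuous outside a countable set. At a continuity point, $V(\delta')\uparrow V(\delta)$ almost surely as $\delta'\downarrow\delta$. This proves part 3. ∎

### A.2 Three lemmas

The first lemma handles cancellations between means and variances without identifying their order. It uses Bautin's method of the ideal generated by Taylor coefficients (see Françoise and Yomdin [5]).

Fix $\sigma>0$ and $q\ge1$. To a real linear combination $u(y)=\sum_{j\le q}c_j\varphi_{\sigma_j}(y-a_j)$, with $\sigma_j^2=\sigma^2+v_j$, associate its *symbol* $f$ and a norm:

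$$f(z)=\sum_{j\le q}c_je^{a_jz+v_jz^2/2}=\sum_{l\ge0}f_lz^l,\qquad[u]=\max_{-1\le z\le1}|f(z)| .$$

Thus $\int e^{zy}u(y)\,dy=f(z)e^{\sigma^2z^2/2}$.

**Lemma 8.** *There are $L,\eta_0,c,C$, depending only on $q$ and $\sigma$, with the following property. If $|a_j|\le\eta$ and $|v_j|\le\eta^2$ for all $j$, where $0<\eta\le\eta_0$, then $c[u]\le\max_{l\le L}|f_l|\le C[u]$ and*

$$\Big|u(y)-\sum_{l\le L}(-1)^lf_l\,\varphi_\sigma^{(l)}(y)\Big|\le C\eta\,[u]\,e^{-3y^2/(8\sigma^2)} .$$

*In particular, $u(y)^2/\varphi_\sigma(y)\le C[u]^2e^{-y^2/(4\sigma^2)}$.*

*Proof.* Each $f_l$ is a polynomial of degree at most $l+1$ in the variables $(c_j,a_j,v_j)_{j\le q}$. The absolute values of its coefficients sum to $q$ times the coefficient of $z^l$ in $e^{z+z^2/2}$. For $l\ge1$, Cauchy's estimate on $|z|=\sqrt l$ bounds this sum by $C^l/\sqrt{l!}$.

By Hilbert's basis theorem, the ideal generated by all the $f_l$ is generated by $f_0,\dots,f_L$ for some $L$. Fix a Gröbner basis of it for the lexicographic order. Give the variables weights $\rho_1\gg\rho_2\gg\dots\gg1$, and let $\|\cdot\|_\rho$ be the weighted $\ell^1$ norm of the coefficients. The weights can be chosen so that each basis element $b$, with leading term $b^+$, satisfies $\|b-b^+\|_\rho\le\frac12\|b^+\|_\rho$.

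Divide $f_l$ by this basis. Each step cancels the current leading term by subtracting some $Tb$, where $T$ is a single term. This lowers the norm by at least $\frac12\|T\|_\rho\|b^+\|_\rho$. The remainder is zero, and the quotients have total norm at most $C\|f_l\|_\rho\le C^l/\sqrt{l!}$. Each $b$ is a fixed polynomial combination of $f_0,\dots,f_L$. Hence, when all variables lie in $[-1,1]$,

$$|f_l|\le\frac{C^l}{\sqrt{l!}}\,M,\qquad M=\max_{i\le L}|f_i| .$$

By linearity, the restriction on the $c_j$ can be dropped. Applying the bound to $(a_j/\eta,v_j/\eta^2)$ gives $|f_l|\le C^l\eta^{l-L}M/\sqrt{l!}$ for $l>L$. So, for small $\eta_0$ and all complex $z$,

$$\Big|f(z)-\sum_{l\le L}f_lz^l\Big|\le C\eta M|z|^{L+1}e^{C\eta^2|z|^2}\le C\eta Me^{\sigma^2|z|^2/8}.$$

All norms on polynomials of degree at most $L$ are equivalent, so $M$ and $[u]$ are comparable for small $\eta_0$. Multiply the remainder by $e^{\sigma^2z^2/2}$ and invert the Laplace transform on the line $\operatorname{Re}z=y/\sigma^2$. This gives the stated pointwise bound. ∎

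The second lemma produces the exponent $r$. It is a classical interpolation argument from the theory of moments; Wu and Yang [23] use closely related comparisons for Gaussian mixtures.

**Lemma 9.** *Let $\rho,\rho'$ be positive measures on $[-K,K]$ with at most $q$ and $k$ atoms respectively, and suppose that $r\ge\min(2k,q+k-1)$. Let $I$ be the convex hull of their atoms. For every $f\in C^r(\mathbb R)$,*

$$\Big|\int f\,d(\rho-\rho')\Big|\le C_{K,r}\ \max_{0\le l\le r}\Big|\int t^l\,d(\rho-\rho')\Big|\ \max_{0\le l\le r}\sup_I|f^{(l)}| .$$

*Proof.* Denote the two maxima by $M$ and $A$. By Newton's formula, a polynomial interpolating $f$ at no more than $r+1$ nodes of $I$, counted with multiplicity, has degree at most $r$ and coefficients bounded by $CA$. If $q+k-1\le r$, interpolation at all the atoms proves the result.

Otherwise $2k\le r$. Let $H$ interpolate $f$ and $f'$ at the atoms of $\rho'$, and let $\Pi$ be the monic polynomial with these atoms as simple roots. Then $|f-H|\le A\Pi^2$ on $I$. Since $\rho\ge0$ and $\Pi$ vanishes on the support of $\rho'$,

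$$\Big|\int(f-H)\,d(\rho-\rho')\Big|\le A\int\Pi^2d\rho=A\int\Pi^2d(\rho-\rho')\le CAM .$$

Also $|\int H\,d(\rho-\rho')|\le CAM$. ∎

The third lemma is a soft form of the Turán–Nazarov inequality.

**Lemma 10.** *Assume H-1, and let $A\subset\mathbb R^d$ be bounded with $Q(A)>0$. Every sum $f(x)=\sum_{j\le2p}c_je^{\beta_j\cdot x}$ with $|\beta_j|\le K$ satisfies*

$$M(f):=\max_{|\alpha|<2p}|\partial^\alpha f(0)|\le C\int_A|f|\,dQ,$$

*where $C$ does not depend on the $c_j$ and $\beta_j$.*

*Proof.* On each complex line through $0$, $f$ solves a monic linear differential equation of order $2p$ with bounded constant coefficients. Hence $|f(x)|\le CM(f)e^{C|x|}$ on $\mathbb C^d$. Suppose that $M(f_n)=1$ and $\int_A|f_n|\,dQ\to0$. By Montel's theorem, a subsequence converges to an entire function $f$ with $M(f)=1$. This function vanishes on a subset of $\mathbb R^d$ of positive Lebesgue measure, which is impossible. ∎

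### A.3 Proof of Proposition 4

If the proposition fails, there are $g_n\in\mathcal G_p(\delta)$ with $h(g_n)\le1/n$ that violate (4) with $C=n$. It therefore suffices to take any sequence with $h(g_n)\to0$ and prove (4) along a subsequence, with a constant that may depend on the subsequence. We extract subsequences freely, take $n$ large, and omit the index $n$. Write

$$w(x)=(1+|x|)^r,\qquad\Gamma(x,y)=\sum_i\big(1+(y-\mu_i^0(x))^2\big)^{-1}.$$

**Step 1: clusters of gates.** We may assume that the number of experts is constant and that $g\to g^0$ almost everywhere for $Q\otimes dy$. We may also assume that each difference $\nu_j-\nu_l$ either converges, or tends to infinity in norm with a limiting direction. In the second case it tends to $\pm\infty$ at almost every $x$.

Group the experts into *clusters*, two experts being in the same cluster when the difference of their logits converges. For a cluster $\mathcal C$, let $g_{\mathcal C}$ be the ME formed by its experts alone, and let $\omega_{\mathcal C}=\sum_{j\in\mathcal C}\pi_j$. Then

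$$g=\sum_{\mathcal C}\omega_{\mathcal C}\,g_{\mathcal C}. \tag{7}$$

At almost every $x$, exactly one cluster dominates. So $\omega_{\mathcal C}\to\mathbf 1_{K_{\mathcal C}}$ almost everywhere, for some partition $(K_{\mathcal C})$ of $\mathbb R^d$. The floor on the mean weights gives $Q(K_{\mathcal C})\ge\delta$. Within each cluster, the softmax weights converge to positive functions.

We may assume that each pair $(\mu_j,\sigma_j)$ either converges, or escapes to infinity in such a way that its density tends to zero almost everywhere. For $Q$-almost every $x\in K_{\mathcal C}$, the limit of $g_{\mathcal C}(\cdot|x)$ is $g^0(\cdot|x)$, which has mass one. So no expert escapes.

Choose such an $x$ at which distinct affine functions, among the limiting and true means, take distinct values. Distinct Gaussian densities are linearly independent. Hence each expert of $\mathcal C$ converges to a true expert, and every true expert is such a limit. Each cluster thus splits into nonempty groups $J_1,\dots,J_{p_0}$, according to these limits.

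**Step 2: a norm for each cluster.** Fix a cluster. After subtracting one of its logits from all of them, which does not change $g_{\mathcal C}$, its logits converge. For $j\in J_i$, put

$$b_j=\nu_j-\nu_i^0,\qquad a_j=\mu_j-\mu_i^0,\qquad v_j=\sigma_j^2-(\sigma_i^0)^2 .$$

The affine functions $b_j$ have bounded coefficients, while $a_j\to0$ and $v_j\to0$.

Let $J_*$ be a smallest group and let $k=|J_*|\le m$. For every $i$,

$$r\ge\min(2k,\ |J_i|+k-1). \tag{8}$$

Indeed, $2k>r$ is only possible if $k=m$ and $p=mp_0$. All groups then have size $m$, and $r=2m-1$.

For $z\in[-1,1]$, define

$$\Phi_i(x,z)=\sum_{j\in J_i}e^{b_j(x)+za_j(x)+z^2v_j/2},\qquad B_*(x)=\Phi_*(x,0),\qquad B(x)=\sum_i\pi_i^0(x)\Phi_i(x,0).$$

The weight of $j\in J_i$ in $g_{\mathcal C}$ is $\pi_i^0e^{b_j}/B$. Therefore

$$g_{\mathcal C}(y|x)-g^0(y|x)=\sum_i\pi_i^0(x)\,u_{i,x}(y-\mu_i^0(x)), \tag{9}$$

where $u_{i,x}$ is a combination of at most $p+1$ Gaussian densities. Its symbol relative to $\sigma_i^0$ is $f_{i,x}(z)=\Phi_i(x,z)/B(x)-1$. Set

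$$\Delta_i=\Phi_i-B_*,\qquad N=N_{\mathcal C}=\max_i\ \max_{-1\le z\le1}\ \max_{|\alpha|\le r}|\partial_x^\alpha\Delta_i(0,z)| .$$

**Step 3: $N$ controls the cluster everywhere.** We show that, for all $x,y$,

$$\big(\sqrt{g_{\mathcal C}}-\sqrt{g^0}\big)^2\le CN^2w(x)^2\,\Gamma(x,y). \tag{10}$$

For a unit vector $\theta$ and $z\in[-1,1]$, we can write $\Delta_i(s\theta,z)=\int e^{st}\,d(\rho-\rho')(t)$. The measure $\rho$ has atoms $(\nabla b_j+z\nabla a_j)\cdot\theta$, $j\in J_i$. The measure $\rho'$ has atoms $\nabla b_j\cdot\theta$, $j\in J_*$. All atoms are bounded, and their masses are bounded below. The moments of $\rho-\rho'$ up to order $r$ are derivatives of $\Delta_i$ at $0$, so they are at most $CN$ in absolute value. By (8), Lemma 9 applies. We use it twice.

First, fix $j\in J_i$ with $\beta=|\nabla a_j|>0$, and take $\theta=\nabla a_j/\beta$. As $z$ varies, the $j$th atom of $\rho$ covers an interval of length $2\beta$. For some $z$, it is at distance at least $\beta/(k+1)$ from all atoms of $\rho'$. Take a smooth bump $f\ge0$ equal to one at this atom and zero on the atoms of $\rho'$. Its derivatives up to order $r$ can be bounded by $C\beta^{-r}$. Lemma 9 gives $c\le CN\beta^{-r}$. Consequently,

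$$|a_j(x)|\le|a_j(0)|+C\,(Nw(x))^{1/r}. \tag{11}$$

Second, write $x=s\theta$ with $s\ge0$, and take $f(t)=e^{st}$. Since the masses are bounded below, $\sup_Ie^{st}\le C\int e^{st}d(\rho+\rho')$. Lemma 9 gives

$$|\Phi_i(x,z)-B_*(x)|\le CNw(x)\,\big(\Phi_i(x,z)+B_*(x)\big). \tag{12}$$

Fix a small constant $c_0>0$ and distinguish two cases.

*Case $Nw(x)\le c_0$.* By (12), $\Phi_i/B_*=1+O(Nw)$, and hence $B/B_*=1+O(Nw)$. So $[u_{i,x}]\le CNw(x)$. By (11), Lemma 8 applies if $c_0$ is small enough. From (9) and the Cauchy–Schwarz inequality,

$$\big(\sqrt{g_{\mathcal C}}-\sqrt{g^0}\big)^2\le\frac{(g_{\mathcal C}-g^0)^2}{g^0}\le\sum_i\pi_i^0\,\frac{u_{i,x}^2}{\varphi_{\sigma_i^0}}\big(y-\mu_i^0(x)\big)\le CN^2w^2\,\Gamma .$$

*Case $Nw(x)>c_0$.* Now (11) gives $1+a_j(x)^2\le CN^2w^2$. For $j\in J_i$,

$$\varphi_{\sigma_j}(y-\mu_j(x))\le\frac C{1+(y-\mu_j(x))^2}\le\frac{C(1+a_j(x)^2)}{1+(y-\mu_i^0(x))^2}.$$

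Hence $(\sqrt{g_{\mathcal C}}-\sqrt{g^0})^2\le g_{\mathcal C}+g^0\le CN^2w^2\,\Gamma$. This proves (10).

Let $\|\cdot\|_1$ be the $L^1$ norm in $y$. Integrating (10) gives, for every $x$,

$$\|g_{\mathcal C}-g^0\|_1\le CN_{\mathcal C}\,w(x). \tag{13}$$

**Step 4: $N$ is detected on every set of positive mass.** We show that, for each fixed set $A$ with $Q(A)>0$,

$$\int_A\|g_{\mathcal C}-g^0\|_1\,dQ\ge cN_{\mathcal C}. \tag{14}$$

By H-1 and H-2, we may shrink $A$ to a compact set of positive mass on which the pairs $(\mu_i^0(x),\sigma_i^0)$ are distinct. For $x\in A$, the functions $\varphi^{(l)}_{\sigma_i^0}(\cdot-\mu_i^0(x))$, with $i\le p_0$ and $l\le L$, are linearly independent. By compactness, the $L^1$ norm of any combination of them is at least $c$ times its largest coefficient, uniformly on $A$.

On $A$, the weights $\pi_i^0$ are bounded below, and the parameter $\eta$ of Lemma 8 tends to zero uniformly. The remainders in that lemma can thus be absorbed, and (9) gives

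$$\|g_{\mathcal C}-g^0\|_1\ge c\max_i[u_{i,x}],\qquad x\in A .$$

Next, $\Delta_i(x,z)=B(x)\big(f_{i,x}(z)-f_{*,x}(0)\big)$, and $B$ is bounded on $A$. So $|\Delta_i(x,z)|\le C\|g_{\mathcal C}-g^0\|_1$ on $A$. For fixed $i$ and $z$, the function $\Delta_i(\cdot,z)$ is a sum of at most $2p$ exponentials with bounded frequencies. Since $r<2p$, Lemma 10 gives (14).

**Step 5: different clusters cannot cancel.** Along a subsequence, one cluster $\mathcal C$ has the largest norm $N_{\mathcal C}$. By Egorov's theorem, $\omega_{\mathcal C}\to1$ uniformly on a bounded set $A\subset K_{\mathcal C}$ of positive mass. Use (14) for this cluster and (13) for the others. By (7),

$$2h(g)\ge\int_A\|g-g^0\|_1\,dQ\ge(c-o(1))\,N_{\mathcal C}.$$

All the cluster norms are therefore at most $Ch(g)$. Since (7) is a convex combination, $(\sqrt g-\sqrt{g^0})^2\le\max_{\mathcal C'}(\sqrt{g_{\mathcal C'}}-\sqrt{g^0})^2$. Now (10) yields (4). ∎

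### A.4 Proof of Theorem 3 and Corollary 5

**Part (a).** Take $S^2=Cw^2\Gamma/g^0$. Then $ES^2\le C\,E(1+|X|)^{2r}<\infty$, and (4) is condition (E).

For the other parts, put $Z(u)=\sum_{j=0}^{m-1}e^{ju}$. The $2m$ functions $e^{ju}$ and $ue^{ju}$, $0\le j<m$, form a basis of solutions of a linear differential equation of order $2m$ with constant coefficients. We can therefore prescribe freely the derivatives of orders $0,\dots,2m-1$ at zero of

$$H(u)=\sum_{j=0}^{m-1}(\alpha_j+\beta_ju)e^{ju}. \tag{15}$$

**Part (b).** Choose a coordinate $\xi$ of $X$ with $E|\xi|^{4m-2}=\infty$, and put $u=\xi/R$. Make $m$ copies of each true expert, and give copy $j$ of expert $i$ the logit $\nu_i^0+ju$. This represents $g^0$ with $mp_0\le p$ experts. Their weights are $\pi_i^0e^{ju}/Z(u)$, whose means tend to $E\pi_i^0/m>\delta$ as $R\to\infty$.

Shift all the means in copy $j$ by $\varepsilon(\alpha_j+\beta_ju)$. This is a path of the form (2), with $F=H(u)/Z(u)$. We choose the coefficients as follows.

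- If $E\xi^2<\infty$, let $H$ have a zero of exact order $k=2m-1$ at the origin.
- If $E\xi^2=\infty$, take $H(u)=e^u-1$, which is possible since $m\ge2$, and set $k=1$.

In both cases the shifts are square-integrable and $E\xi^{2k}=\infty$. The function $R^kF$ converges pointwise to a nonzero multiple of $\xi^k$. So $R^k\psi_R$ has a finite pointwise limit, while $R^k\|\psi_R\|\to\infty$ by (3) and Fatou's lemma. Lemma 2 applies.

**Part (c).** By (b) we may assume $E|X|^{4m-2}<\infty$, so that $E|X|^4<\infty$. Choose a coordinate $\xi$ with $E\xi^{4m}=\infty$, and put $u=\xi/R$. Choose $H$ so that $u^2+H(u)$ vanishes to order at least $2m$ at zero. The order is exactly $2m$, because this nonzero function solves a constant-coefficient equation of order $2m+1$.

Number the true experts so that $\sigma_1^0$ is smallest, and start from the representation of $g^0$ used in (b). Add $\varepsilon(\alpha_j+\beta_ju)$ to the logit of copy $j$ of expert 1. Then split copy 0 of this expert in two, by adding $\pm\sqrt{2\varepsilon}\,u-\log2$ to its logit. There are now $mp_0+1\le p$ experts. Since $2m\le p$, their mean weights exceed $\delta$ for large $R$ and small $\varepsilon$.

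The resulting density is $g^0$ with the logit of expert 1 increased by

$$\chi_\varepsilon(u)=\log\frac{e^{\varepsilon(\alpha_0+\beta_0u)}\cosh(\sqrt{2\varepsilon}\,u)+\sum_{j=1}^{m-1}e^{ju+\varepsilon(\alpha_j+\beta_ju)}}{Z(u)} .$$

We have $|\chi_\varepsilon|\le C\varepsilon(1+u^2)$ and $\chi_\varepsilon/\varepsilon\to F(u):=(u^2+H(u))/Z(u)$. The derivative of a log-density with respect to one logit is a posterior weight minus a prior weight, so it is bounded by one. By dominated convergence, the path has score

$$\psi_R=F(u)\,\pi_1^0\,\frac{g_1^0-g^0}{g^0},\qquad g_1^0=\varphi_{\sigma_1^0}(y-\mu_1^0(x)).$$

The assumptions give $\sum_i\pi_i^0/\sigma_i^0<1/\sigma_1^0$. So $g_1^0$ exceeds $g^0$ by a fixed amount on an interval of fixed length around $\mu_1^0(x)$. Hence $\int(g_1^0-g^0)^2/g^0\,dy\ge c$ for all $x$, and $\|\psi_R\|\ge c\|F(\xi/R)\|$. We conclude as in (b), with $k=2m$.

In (b) and (c), the variances never move, and the parameters converge to a fixed representation of $g^0$ as $R\to\infty$ and $\varepsilon\to0$. ∎

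**Corollary 5.** An order $q>p_0$ improves the maximal log-likelihood of order $p_0$ by at most $\lambda_n$, and it costs at least $a_n$. Part 1 of Theorem 1 excludes such orders. Step 1 of Section A.3 shows that $h$ is bounded away from zero on $\mathcal G_{p_0-1}(\delta)$. So (5) and $a_n=o(n)$ exclude the orders $q<p_0$. ∎

### A.5 Proof of Theorem 6

We confine the cancellation to a thin strip and then rotate the strip. Use $Z$ and $H$ from (15) with $m$ replaced by $k=p-2$, and let $H$ have a zero of exact order $2k-1$.

For a unit vector $\theta$ in the plane of the first two coordinates, let $\theta^\perp$ be its rotation by a right angle. Put $u=\theta\cdot x/R$ and $t=\theta^\perp\cdot x$. Take $p$ copies of the true expert, with logits $ju$ for $0\le j<k$, then $t$ and $-t$. As $R\to\infty$, their mean weights have positive limits that do not depend on $\theta$. We take $\delta$ below these limits.

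Shift the first $k$ means by $\varepsilon\sigma_1^0a_j$, where $a_j=\alpha_j+\beta_ju$, and put $a_j=0$ for the last two. Then

$$F_\theta:=\sum_j\pi_ja_j=\frac{H(u)}{Z(u)+2\cosh t},\qquad|F_\theta|\le C\min(|u|^{2k-1},|u|)\,\min(1,e^{k|u|-|t|}).$$

**Geometry of the scores.** The density of the first two coordinates of $X$ is comparable to $(1+|x|)^{-\kappa-2}$. Put $\vartheta^2=R^{-\kappa-1}$. Integrating first in $t$ gives

$$\|F_\theta\|^2\le C\vartheta^2\int\min(|u|^{4k-2},u^2)\,(1+|u|)\,|u|^{-\kappa-2}\,du\le C\vartheta^2 .$$

The integral is finite because $2<\kappa<4k-3=4p-11$.

Choose $u_0>0$ such that $H$ has no zero on $[u_0,2u_0]$. The box $\{u_0\le u\le2u_0,\ |t|\le1\}$ has mass at least $c\vartheta^2$, and $|F_\theta|\ge c$ on it. If the angle between $\theta$ and $\theta'$ lies in $[R^{-1/2},1]$, then $|F_{\theta'}|\le Ce^{-c\sqrt R}$ on this box. For large $R$, we thus have $\lfloor\sqrt R\rfloor$ directions with

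$$\|F_\theta\|\le C\vartheta,\qquad\|F_\theta-F_{\theta'}\|\ge c\vartheta\quad(\theta\ne\theta'). \tag{16}$$

**Expansion of the likelihood.** Take $R=n^\gamma$ and $\varepsilon=b\,\vartheta^{-1}\sqrt{\log n/n}$, with small constants $\gamma,b>0$. Let $\zeta=(Y-\mu_1^0(X))/\sigma_1^0$ and $T=(1+|X|)(1+|\zeta|)$. Since $\kappa>2$, there is $a\in(1,2]$ with $ET^{2a}<\infty$. When $\varepsilon T\le1$,

$$\log\frac g{g^0}=\varepsilon F_\theta\zeta+\varepsilon^2U_\theta+O(\varepsilon^3T^3),\qquad2U_\theta=(\zeta^2-1)\sum_j\pi_ja_j^2-F_\theta^2\zeta^2 .$$

Here $|U_\theta|\le CT^2$ and $EU_\theta=-\|F_\theta\|^2/2$. We have $\max_{i\le n}T_i=O_P(n^{1/(2a)})$ and $\sum_{i\le n}T_i^2=O_P(n)$. For small $\gamma$, both $\varepsilon\max_iT_i$ and $\varepsilon^3\sum_iT_i^3$ therefore tend to zero in probability.

Consider the $O(R)$ variables $U_\theta$, $F_\theta^2$ and $(F_\theta-F_{\theta'})^2$. By the von Bahr–Esseen inequality [1], the error of each empirical mean has $a$th absolute moment at most $Cn^{1-a}$. For small $\gamma$, a union bound shows that these errors are uniformly $o_P(\vartheta^2)$. In particular, (16) holds for the empirical norms with probability tending to one.

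Given the covariates, the sums $\sum_iF_\theta(X_i)\zeta_i$ form a centered Gaussian vector. By Sudakov's minoration and Gaussian concentration [16, Chapter 3], their maximum is at least $c_\gamma\vartheta\sqrt{n\log n}$ with probability tending to one. On these events,

$$\lambda_n\ge(c_\gamma b-Cb^2)\log n-o_P(1).$$

A small $b$ gives the result. All the parameters used remain bounded. ∎

### A.6 Proof of Proposition 7

Let $\xi$ be the first coordinate of $X$ minus its smallest median. Then $Q(|\xi|<a)>0$ for every $a>0$. Let $\Lambda(t)=1/(1+e^{-t})$. Give the root the constant gate $1/2$, and give the two lower nodes the gates $\Lambda(R\xi+1)$ and $\Lambda(R\xi-1)$. All four mean weights tend to $1/4$ as $R\to\infty$.

Put the true expert at every leaf. Shift the mean by $\varepsilon$ at the leaf of weight $\frac12\Lambda(R\xi+1)$, and by $-\varepsilon$ at the leaf of weight $\frac12\Lambda(R\xi-1)$. This is a path of the form (2), with

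$$F=\tfrac12\big(\Lambda(R\xi+1)-\Lambda(R\xi-1)\big),\qquad ce^{-R|\xi|}\le F\le Ce^{-R|\xi|}.$$

For every $a>0$, we have $\|F\|\ge c_ae^{-Ra}$. So $F/\|F\|\to0$ wherever $\xi\ne0$, hence almost surely. Inequality (3) and Lemma 2 complete the proof. ∎
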